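\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath,amsthm,mathtools}
\usepackage{cleveref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\providecommand{\R}{\mathbb{R}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\T}{\mathrm{T}}
\providecommand{\one}{\mathbf{1}}
\providecommand{\op}{\mathrm{op}}
\providecommand{\dd}{\mathrm{d}}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1, #2}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Optimal-Order Correlation Thresholds for Quantile Improvement of Surrogate-Assisted Gaussian IGO on Convex Functions}
\author{Claude}
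\date{Autonomous unpublished manuscript}

\begin{abstract}
Surrogate-assisted evolution strategies use a surrogate in place of the objective function when the two are sufficiently correlated in rank. For information-geometric optimization (IGO) with Gaussian distributions, i.e., the rank-$\mu$ update CMA-ES, this rule is known to give monotone improvement on convex quadratic functions. This paper determines how high the correlation has to be on general convex and quasi-convex functions on $\R^d$. We first show that the expected objective value is not a usable measure of progress on this class, even with an exact surrogate. We therefore study the $q$-quantile of the objective under truncation selection with a fixed ratio $q$. With a population of order $d\ln d$ or larger and a suitably small learning rate, one update decreases this quantile with any prescribed probability below one if Kendall's coefficient satisfies $1-\tau\le c\ln d/d$. The same holds if the Pearson coefficient between the selection weights satisfies $1-\rho\le c/\sqrt d$. Both thresholds are optimal up to factors that depend only on $q$. The second one leads to a test that validates a surrogate with $O(\sqrt d)$ objective evaluations. The main tool is a Kahn--Kalai--Linial inequality of optimal order for convex sets of fixed Gaussian measure. It shows that the natural gradient has norm $\Omega(\ln d/\sqrt d)$ on every such set.
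\end{abstract}

\maketitle
\sloppy

\section{Introduction}

The covariance matrix adaptation evolution strategy (CMA-ES) \cite{rankmu} minimizes a black-box function $f:\R^d\to\R$ by sampling from a Gaussian distribution and moving the distribution toward the best samples. Only the order of the samples matters. If $f$ is expensive, the samples can therefore be ordered by a cheap surrogate $g$. A common safeguard is to rely on $g$ only while Kendall's rank correlation coefficient $\tau$ between $f$ and $g$ exceeds a threshold \cite{lqcmaes}.

Akimoto \cite{akimoto} analyzed this safeguard in the framework of information-geometric optimization (IGO) \cite{igo}. He assumed that the update computed from $f$ decreases the expected objective value sufficiently. He then showed that the update computed from $g$ also decreases it if $\tau$, or the Pearson coefficient $\rho$ between the weights, is close to one. The assumption was verified for convex quadratic functions, with thresholds that do not depend on $d$. Its validity for other functions, the optimality of the thresholds, and the number of $f$-calls needed to check them were left open.

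Quadratic functions are special here, because they lie in the span of the sufficient statistics of the Gaussian family. On other functions the update sees only the part of the ranking that is correlated with polynomials of degree at most two. This part can be small, and an almost perfect surrogate can then reverse it. The research question of this paper is the following: \emph{how large must $\tau$ or $\rho$ be for the surrogate-assisted update to make progress on every convex function?}

Our contributions are as follows.
\begin{itemize}
\item For every nonconstant monotone weighting scheme and every $d\ge2$, there is a strongly convex $f$ on which the expected update computed from $f$ itself is an ascent direction of the expected objective (\Cref{prop:mean}). The remaining results therefore concern the $q$-quantile of $f$ under truncation selection with a fixed ratio $q$. Their constants depend on $q$.

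\item We prove a Kahn--Kalai--Linial (KKL) inequality of optimal order for convex sets of Gaussian measure $q$ (\Cref{thm:kkl}). It replaces the square root of a logarithm in the inequality of De, Nadimpalli and Servedio \cite{dns} with the logarithm, and it needs no symmetry. Consequently, the smallest possible norm of the natural gradient on a convex set is $\Theta(\ln d/\sqrt d)$ (\Cref{cor:signal}).

\item The Kendall disagreement $1-\tau$ that one update tolerates is $\Theta(\ln d/d)$ (\Cref{thm:kendall}). The guarantee covers all quasi-convex $f$ and all surrogates without plateaus, for populations of size $\Omega(d\ln d)$ and sufficiently small learning rates. The matching counterexample has a convex $f$.

\item In the same setting, the tolerated Pearson disagreement $1-\rho$ is $\Theta(1/\sqrt d)$ (\Cref{thm:pearson}), and a surrogate can be validated with $O(\sqrt d)$ calls to $f$ (\Cref{cor:test}).
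\end{itemize}

\section{Information-Geometric Optimization}\label{sec:igo}

\paragraph{IGO Update with a Gaussian Distribution}
Let $P_\theta=\mathcal N(m,C)$, where $\theta=(m,C)$ and $C$ is positive definite. Let $\gamma$ be the standard Gaussian measure. One iteration draws $z_1,\dots,z_\lambda$ independently from $\gamma$ and forms the candidates $x_i=m+C^{1/2}z_i$. The candidate with the $j$th smallest objective value receives the weight $w_j$. Writing $W_i$ for the weight of $x_i$, we set
\begin{equation*}
\Delta_f=\sum_{i=1}^\lambda W_i\,s(z_i),\qquad s(z)=(z,\;zz^\T-I).
\end{equation*}
A direction $\Delta=(\Delta^m,\Delta^C)$ and a learning rate $\alpha\in(0,1)$ give the next parameter
\begin{equation}\label{eq:update}
\theta'=\bigl(m+\alpha C^{1/2}\Delta^m,\;C+\alpha C^{1/2}\Delta^C C^{1/2}\bigr).
\end{equation}
With $\Delta=\Delta_f$, this is the rank-$\mu$ update CMA-ES. In these coordinates, $s(z)$ is the natural gradient of the log-likelihood, and the Fisher inner product is
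\begin{equation*}
\inner{(a,A)}{(b,B)}=a^\T b+\tfrac12\Tr(AB).
\end{equation*}
We denote its norm by $\norm{\cdot}$. For $y=(a,A)$ with $A$ symmetric, $\inner{y}{s(z)}$ has mean zero and variance $\norm y^2$. Hence
\begin{equation}\label{eq:bessel}
\norm{\E[h(z)s(z)]}^2\le\Var(h)\qquad\text{for all }h\in L^2(\gamma).
\end{equation}

\paragraph{IGO with Surrogate}
The direction $\Delta_g$ is defined in the same way, with the candidates ranked by $g$. From now on $\theta'$ denotes \eqref{eq:update} with $\Delta=\Delta_g$. The surrogate may depend on the past in any way, but it is fixed before the candidates are drawn. As in \cite{akimoto}, we exclude plateaus throughout.
\begin{assumption}\label{asm}
The functions $f$ and $g$ are measurable, and each of their level sets is a Lebesgue null set.
\end{assumption}

\paragraph{Notation}
We study one iteration, conditionally on $\theta$ and $g$. Convexity and quasi-convexity (convexity of all sublevel sets) are affine invariant, so we regard $f$ and $g$ as functions of $z$. Unless stated otherwise, $z\sim\gamma$. We write $\abs\cdot$ for the Euclidean norm, and $\norm\cdot_F$ and $\norm\cdot_\op$ for the Frobenius and operator norms. The standard normal density and distribution function are $\varphi$ and $\Phi$.

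\section{Quantile Decrease}\label{sec:quantile}

The analysis in \cite{akimoto} requires $\E[\Delta_f]$ to be a descent direction of $J(\theta)=\E_{x\sim P_\theta}[f(x)]$. This requirement cannot be met on all convex functions, whichever monotone weights are used.

\begin{proposition}\label{prop:mean}
Suppose that $d\ge2$, $w_1\ge\dots\ge w_\lambda$ and $w_1>w_\lambda$. For every $\theta$, there is a strongly convex $f$ such that the derivative of $J$ at $\theta$ in the direction $\E[\Delta_f]$ is positive.
\end{proposition}
\begin{proof}
See \Cref{proof:mean}.
\end{proof}

The reason is that $J$ can be dominated by a region of small probability, which has little effect on the ranks. We therefore use the measure of progress of \cite{igo,igoml}. Fix $q\in(0,1)$, and let
\begin{equation*}
Q(\theta)=\inf\{a\in\R: P_\theta[f\le a]\ge q\}.
\end{equation*}
In the rest of the paper we use \emph{truncation weights}: with $\mu=\lceil q\lambda\rceil$, we set $w_j=1/\mu$ for $j\le\mu$ and $w_j=0$ otherwise.

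Let $K_f$ and $K_g$ be the sublevel sets of $f$ and $g$ that have $\gamma$-measure $q$. For a measurable set $A$, define
\begin{gather*}
b_A=\E[z\one_A],\qquad M_A=\E[(I-zz^\T)\one_A],\\
S(A)=\E[s(z)\one_A]=(b_A,-M_A).
\end{gather*}
We abbreviate $S_f=S(K_f)$ and $S_g=S(K_g)$. The vector $S_f$ is the natural gradient of the probability of $K_f$, and $S_g/q$ is the limit of $\Delta_g$ as $\lambda\to\infty$. Thus the sign of $\inner{S_f}{S_g}$ decides whether the update helps. For a finite population we need a margin, namely
\begin{equation}\label{eq:align}
\inner{S_f}{S_g}\ge\kappa\cdot\max\left\{\frac{\ln^2d}{d},\ \frac{\norm{S_f}^2+\norm{S_g}^2}{\ln d}\right\}.
\end{equation}

\begin{proposition}\label{prop:step}
Let $d\ge2$, $\kappa>0$ and $\zeta\in(0,1)$.

(a) There are $c_1,c_2>0$, depending only on $q,\kappa,\zeta$, with the following property. Suppose that \eqref{eq:align} holds and that
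\begin{equation}\label{eq:param}
\lambda\ge c_1d\ln d,\qquad \alpha\le c_2\min\left\{\frac1{\ln d},\frac{\lambda\ln^2d}{d^3}\right\}.
\end{equation}
Then, with probability at least $1-\zeta$,
\begin{equation}\label{eq:gain}
P_{\theta'}[f\le Q(\theta)]\ge q+\frac{\alpha\kappa\ln^2d}{2d}\quad\text{and}\quad Q(\theta')<Q(\theta).
\end{equation}

(b) If $\inner{S_f}{S_g}<0$, then for every sufficiently small $\alpha$, the probability that $Q(\theta')>Q(\theta)$ tends to one as $\lambda\to\infty$.
\end{proposition}
\begin{proof}
See \Cref{proof:step}.
\end{proof}

\section{Natural Gradient on Convex Sets}\label{sec:kkl}

The smaller $\norm{S_f}$ is, the more easily a surrogate can reverse the update. This raises a second question: \emph{how small can $\norm{S(K)}$ be if $K$ is convex?}

Let $\bar z_K$ be the mean of $\gamma$ conditioned on $K$, and let $I-\Gamma_K$ be its covariance matrix. The matrix $\Gamma_K$ describes the variance removed by selection. For convex $K$ it is positive semidefinite by the Brascamp--Lieb inequality \cite{bl}. If $\gamma(K)=q$, then
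\begin{equation}\label{eq:gamma}
b_K=q\bar z_K,\qquad M_K=q(\Gamma_K-\bar z_K\bar z_K^\T).
\end{equation}
The next theorem says that if selection has little effect in each single direction, then the total variance that it removes is large.

\begin{theorem}\label{thm:kkl}
There is $c_0>0$, depending only on $q$, such that every convex set $K$ with $\gamma(K)=q$, in any dimension, satisfies
\begin{equation*}
\abs{\bar z_K}^2+\norm{\Gamma_K}_\op\ge\exp\bigl(-c_0(1+\Tr\Gamma_K)\bigr).
\end{equation*}
\end{theorem}
\begin{proof}
See \Cref{proof:kkl}.
\end{proof}

\begin{corollary}\label{cor:signal}
For $d\ge2$, the infimum of $\norm{S(K)}$ over convex sets $K\subset\R^d$ with $\gamma(K)=q$ equals $\ln d/\sqrt d$ up to factors depending only on $q$. A centered cube attains this order.
\end{corollary}
\begin{proof}
See \Cref{proof:signal}.
\end{proof}

We now compare this with earlier work. De and Servedio \cite{ds} showed that convex sets can be weakly learned under $\gamma$ with advantage $\Omega(1/\sqrt d)$, and that polynomially many queries give advantage at most $O(\ln d/\sqrt d)$. De, Nadimpalli and Servedio \cite{dns} interpreted $u^\T M_Ku$ as the influence of the direction $u$ and proved an analogue of the KKL theorem \cite{kkl} for origin-symmetric convex sets. For fixed $q$ and small $\norm{\Gamma_K}_\op$, their result reads $\Tr\Gamma_K=\Omega(\sqrt{\ln(1/\norm{\Gamma_K}_\op)})$. \Cref{thm:kkl} removes the square root, and the cube shows that no further improvement in order is possible. To our knowledge, the optimal order was not known even for symmetric sets. Related logarithmic gains for norms in a suitably chosen position appear in \cite{pv}.

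The proof considers the gradient of a smoothed indicator of $K$. By convexity, its typical values form a set of small Gaussian width, which can be covered by few balls. Small width is used for a similar purpose in \cite{dnos}. The covering alone does not give the optimal order. We combine it with a restriction to a random discrete cube in $\R^d$. On this cube the gradient is close to a polynomial of low degree, so its values are close to a subspace of low dimension. A second moment argument transfers this property back to the whole space.

\section{Kendall's Rank Correlation}\label{sec:kendall}

Let $z$ and $z'$ be independent with law $\gamma$. The pair is \emph{discordant} if $(f(z)-f(z'))(g(z)-g(z'))<0$. Under \Cref{asm}, the population version of Kendall's coefficient is
\begin{equation*}
\tau(\theta)=1-2\Pr[(z,z')\text{ is discordant}].
\end{equation*}

\begin{theorem}\label{thm:kendall}
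There are positive constants $c_3,c_4,\kappa,d_0$, depending only on $q$, such that the following hold for every $\theta$.

(a) Suppose that $d\ge2$, $f$ is quasi-convex and
\begin{equation*}
\tau(\theta)\ge1-c_3\frac{\ln d}{d}.
\end{equation*}
Then \eqref{eq:align} holds. Hence, under \eqref{eq:param}, the update with $g$ satisfies \eqref{eq:gain} with probability at least $1-\zeta$.

(b) For $d\ge d_0$, there are a convex $f$ with a unique minimizer and a surrogate $g$ such that $\tau(\theta)\ge1-c_4\ln d/d$ and $\inner{S_f}{S_g}<0$. Hence, for small $\alpha$, the quantile increases with probability tending to one as $\lambda\to\infty$.
\end{theorem}
\begin{proof}
See \Cref{proof:kendall-a,proof:kendall-b}.
\end{proof}

\Cref{thm:kendall} has several implications. First, one threshold serves all quasi-convex functions and all states of the algorithm. It involves no smoothness constant, no condition number of $f$ or $C$, and no distance to the optimum. Second, the threshold must approach one as the dimension grows. Any fixed threshold below one fails on some convex function in high dimension, and a larger population or a smaller learning rate does not repair the failure.

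Third, part (a) does not follow merely from the two updates being close. \Cref{cor:signal} and a bound on $\norm{S_f-S_g}$ give the conclusion only for $1-\tau=O(1/d)$. The extra factor $\ln d$ comes from the convexity of the sublevel sets just above $K_f$. It prevents a surrogate with high $\tau$ from inflating the variance much in any one direction.

Quantile improvement without a surrogate was proved for the IGO flow in \cite{igo} and for finite learning rates in \cite{igoml}. These results hold for general objectives, but they assume an infinite population and give no margin that is uniform in $f$ and $\theta$. Recent convergence results concern strongly convex quadratic functions \cite{kimura} or, for step-size adaptation, neighborhoods of nondegenerate minima \cite{gissler}. They do not consider surrogates. The guarantee in \cite{akimoto} allows general monotone weights and small populations on quadratic functions. Ours needs truncation weights and a larger population, and it covers all quasi-convex functions without plateaus.

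\section{Pearson Correlation on Weights}\label{sec:pearson}

As an alternative to $\tau$, Akimoto \cite{akimoto} proposed the Pearson coefficient between the weights assigned under $f$ and under $g$. We use its large-population version. For truncation weights, this is the correlation between $\one_{K_f}$ and $\one_{K_g}$:
\begin{equation}\label{eq:rho}
\rho(\theta)=1-\frac{\gamma(K_g\setminus K_f)}{q(1-q)}.
\end{equation}

\begin{theorem}\label{thm:pearson}
There are positive constants $c_5,c_6,\kappa,d_0$, depending only on $q$, such that the following hold for every $\theta$.

(a) If $d\ge2$, $f$ is quasi-convex and $\rho(\theta)\ge1-c_5/\sqrt d$, then \eqref{eq:align} holds. Hence, under \eqref{eq:param}, \eqref{eq:gain} holds with probability at least $1-\zeta$.

(b) For $d\ge d_0$, there are a convex $f$ with a unique minimizer and a surrogate $g$ such that $\rho(\theta)\ge1-c_6/\sqrt d$ and $\inner{S_f}{S_g}<0$.
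\end{theorem}
\begin{proof}
See \Cref{proof:pearson}.
\end{proof}

This quantifies the advantage of $\rho$ anticipated in \cite{akimoto}. Suppose that a surrogate gives the best ranks to the worst fraction $\varepsilon$ of the points and is otherwise correct. Then $1-\tau$ and $1-\rho$ are both of order $\varepsilon$. A safe Kendall threshold accepts it only for $\varepsilon=O(\ln d/d)$, whereas a safe Pearson threshold accepts it up to $\varepsilon$ of order $1/\sqrt d$.

The Pearson criterion is also cheap to check. Draw $n$ points from $\gamma$ conditioned on $K_g$, and $n$ points from $\gamma$ conditioned on its complement. This requires only $g$. Evaluate $f$ at these $2n$ points, and \emph{accept} $g$ if every point of the first group is better than every point of the second.

\begin{corollary}\label{cor:test}
Suppose that $d\ge2$, $f$ is quasi-convex, \eqref{eq:param} holds with $\kappa$ from \Cref{thm:pearson}, and
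\begin{equation*}
n\ge\frac{\sqrt d\,\ln(2/\zeta)}{c_5\,q(1-q)}.
\end{equation*}
For any $g$, the probability that $g$ is accepted and its update fails to satisfy \eqref{eq:gain} is at most $\zeta$. Moreover, $g$ is accepted with probability at least $1-n(1-\rho(\theta))$.
\end{corollary}
\begin{proof}
Let $\varepsilon=\gamma(K_g\setminus K_f)=\gamma(K_f\setminus K_g)$. If $\rho\ge1-c_5/\sqrt d$, the first claim follows from \Cref{thm:pearson}(a). Otherwise, acceptance requires that the first group misses $K_g\setminus K_f$ or the second group misses $K_f\setminus K_g$. This has probability at most $2e^{-n\varepsilon}\le\zeta$. If both groups miss these sets, then $g$ is accepted. This has probability at least $1-n\varepsilon/q-n\varepsilon/(1-q)=1-n(1-\rho)$.
\end{proof}

For fixed $q$ and $\zeta$, an accepted surrogate thus replaces the $\lambda$ objective evaluations of an iteration with $O(\sqrt d)$ evaluations. No prior assumption on its quality is needed.

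\section{Conclusion}

We studied the rank-$\mu$ update CMA-ES with a surrogate on convex and quasi-convex functions. The expected objective need not decrease on this class. Under truncation selection, with a sufficiently large population and a sufficiently small learning rate, the selection quantile decreases with high probability if the surrogate is accurate enough. The tolerated disagreement is of order $\ln d/d$ for Kendall's coefficient and $1/\sqrt d$ for the Pearson coefficient. Both results rest on a KKL inequality of optimal order for convex sets.

Several limitations remain. First, the thresholds are determined only up to factors depending on $q$, so the analysis does not supply numerical values for practical use. Second, the guarantees require $\lambda=\Omega(d\ln d)$, which exceeds the default population size, and we do not claim that \eqref{eq:param} is optimal. Third, the results concern one iteration. They can be applied at every iteration, but they neither prove nor exclude convergence to the optimum. Finally, the surrogates in our counterexamples are chosen adversarially. It would be useful to know whether fitted models of a restricted form admit lower thresholds.

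\appendix

\section{Proof}

Except in \Cref{proof:mean}, the constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $q$ unless stated otherwise. Let $U_th(z)=\E[h(e^{-t}z+\sqrt{1-e^{-2t}}\,z')]$, with $z'\sim\gamma$, be the Ornstein--Uhlenbeck semigroup. It multiplies the Hermite component of degree $j$ by $e^{-tj}$. Besides the Gaussian Poincar\'e inequalities in $L^1$ and $L^2$, we use the following known facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave. Under a density proportional to $e^{-W}$ with $\nabla^2W\succ0$, we have $\Var(h)\le\E[\nabla h^\T(\nabla^2W)^{-1}\nabla h]$ \cite{bl}.

\item[(F2)] If $h$ is a polynomial of degree two and $r\ge2$, then $\norm h_{L^r(\gamma)}\le(r-1)\norm h_{L^2(\gamma)}$. If $z,z'$ are $\varrho$-correlated standard Gaussian vectors, then $\Pr[z,z'\in A]\le\gamma(A)^{2/(1+\abs\varrho)}$. Both follow from hypercontractivity \cite{odonnell}.

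\item[(F3)] A bounded set $T\subset\R^d$ with $\omega=\E\sup_{v\in T}v^\T z$ can be covered by $\exp(O(\omega^2/\varepsilon^2))$ balls of radius $\varepsilon$ (Sudakov's inequality \cite{lt}).

\item[(F4)] Let $K\ne\R^d$ be closed and convex with nonempty interior. Let $\sigma$ be the surface measure on $\partial K$ weighted by the Gaussian density, and let $h(y)=y^\T\nu(y)$, where $\nu$ is the outer unit normal. Then
\begin{gather*}
\E[\one_K(\one_K-U_t\one_K)]\lesssim\sqrt t\,\sigma(\partial K),\\
\int_{\partial K}\int_0^\infty e^{-rh(y)-r^2/2}\,\dd r\,\dd\sigma(y)\le1-\gamma(K).
\end{gather*}
The first inequality is due to Ledoux \cite{ledoux} and the second to Nazarov \cite{nazarov}.

\item[(F5)] If a probability measure on $\R$ has a log-concave density with respect to $\gamma$, then the increasing map that transports $\gamma$ to it is $1$-Lipschitz \cite{caffarelli}.
\end{itemize}

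\subsection{Proof of \Cref{prop:mean}}\label{proof:mean}

Let $F(z)=\gamma(\{f\le f(z)\})$. As shown in \cite{akimoto}, $\E[\Delta_f]=\E[u(F(z))s(z)]$, where $u$ is a polynomial that depends only on the weights and is strictly decreasing on $[0,1]$. The derivative in question is $\inner{\E[fs]}{\E[\Delta_f]}$.

For $r>1$, let $p=1-\Phi(r)$, and choose a unit vector $v$ with $v^\T e_1=-r^{-2}$. For $B>0$, consider the convex function
\begin{equation*}
f(z)=e_1^\T z+B\max\{v^\T z-r,0\}.
\end{equation*}
Its level sets are null. Outside a set of measure $p$, we have $\abs{F(z)-\Phi(e_1^\T z)}\le p$. By \eqref{eq:bessel}, uniformly in $B$,
\begin{equation*}
\E[\Delta_f]=(-ae_1,\;a'e_1e_1^\T)+O(\sqrt p).
\end{equation*}
Here $a>0$, $a'\in\R$ and the implied constant depend only on the weights. Gaussian integration by parts gives
\begin{equation*}
\E[fs]=(e_1,0)+Bp\,y,\qquad y=\bigl(v,\;(\varphi(r)/p)\,vv^\T\bigr).
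\end{equation*}
Since $\varphi(r)/p\le r+1$,
\begin{equation*}
\inner y{\E[\Delta_f]}=ar^{-2}+O(r^{-3})+O(r\sqrt p).
\end{equation*}
Fix $r$ so large that this is at least $ar^{-2}/2$ for all $B$. As $\E[\Delta_f]$ is bounded uniformly in $B$, the derivative is positive for large $B$. By dominated convergence, it remains positive after we add a small positive multiple of $\abs z^2$ to $f$.\qed

\subsection{Proof of \Cref{prop:step}}\label{proof:step}

We first show that, for any direction $\Delta$ with $\alpha\norm\Delta\le1/4$, the update \eqref{eq:update} satisfies
\begin{equation}\label{eq:taylor}
\abs*{P_{\theta'}[f\le Q(\theta)]-q-\alpha\inner{S_f}\Delta}\le8\alpha^2\norm\Delta^2.
\end{equation}
Along $r\mapsto\mathcal N(ra,I+rA)$, the first two derivatives of the log-density at $r=0$ are $\inner{(a,A)}{s(z)}$ and $\frac12\Tr A^2-\abs{a+Az}^2$. The second derivative of the probability of a fixed set is therefore at most $4\norm{(a,A)}^2$ in absolute value. On the segment from $\theta$ to $\theta'$, the covariance in the $z$-coordinates is at least $I/2$. After whitening at any point of the segment, the direction thus has norm at most $2\norm\Delta$. Taylor's formula gives \eqref{eq:taylor}.

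Next, let $e=\Delta_g-S_g/q$, and let $N$ be the number of samples in $K_g$. Then $\E(N-\mu)^2\lesssim\lambda$, and the set of selected indices differs from $\{i:z_i\in K_g\}$ in $\abs{N-\mu}$ elements. Hence $\mu e$ is the sum of
\begin{equation*}
\sum_{i=1}^\lambda\bigl(\one_{K_g}(z_i)s(z_i)-S_g\bigr),
\end{equation*}
of $\abs{N-\mu}$ terms $\pm s(z_i)$, and of $(\lambda-\mu/q)S_g=O(1)$. For a fixed unit vector $y$, (F2) gives $\E\max_i\inner y{s(z_i)}^2\lesssim\ln^2\lambda$. Since $\norm{s(z)}^2=(\abs z^4+d)/2$, we also have $\E\max_i\norm{s(z_i)}^2\lesssim(d+\ln\lambda)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:noise}
\E\abs{\inner ye}\lesssim\frac{\ln\lambda}{\sqrt\lambda},\qquad \E\norm e\lesssim\frac{d+\ln\lambda}{\sqrt\lambda}.
\end{equation}
The distribution function of $f$ under $P_{\theta'}$ is continuous. Thus $P_{\theta'}[f\le Q(\theta)]>q$ implies $Q(\theta')<Q(\theta)$, and $P_{\theta'}[f\le Q(\theta)]<q$ implies $Q(\theta')>Q(\theta)$. Part (b) now follows from \eqref{eq:taylor} and \eqref{eq:noise}.

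For (a), let the constants depend also on $\kappa$ and $\zeta$. Put $G=\inner{S_f}{S_g}/q$, which is at most one by \eqref{eq:bessel}. The geometric mean of the two bounds in \eqref{eq:align} gives $G\gtrsim\norm{S_f}\sqrt{\ln d/d}$. Apply Markov's inequality to \eqref{eq:noise}. If $c_1$ is large, then with probability at least $1-\zeta$ we have $\abs{\inner{S_f}e}\le G/4$ and
\begin{equation*}
\norm{\Delta_g}^2\lesssim\norm{S_g}^2+\frac{d^2+\ln^2\lambda}\lambda\lesssim G\left(\ln d+\frac{d^3}{\lambda\ln^2d}\right).
\end{equation*}
If $c_2$ is small, this gives $8\alpha\norm{\Delta_g}^2\le G/4$, and in particular $\alpha\norm{\Delta_g}\le1/4$. By \eqref{eq:taylor}, $P_{\theta'}[f\le Q(\theta)]\ge q+\alpha G/2$.\qed

\subsection{Proof of \Cref{thm:kkl}}\label{proof:kkl}

We may assume that $K$ is closed. Let $\Lambda=1+\Tr\Gamma_K$. By \eqref{eq:gamma}, $\Tr M_K\le\Lambda$. We construct a vector field $v$ such that
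\begin{equation}\label{eq:sandwich}
e^{-O(\Lambda)}\le\norm{\E[vv^\T]}_\op\le\abs{\bar z_K}^2+\norm{\Gamma_K}_\op.
\end{equation}

\paragraph{Step 1: The surface area}
We use the notation of (F4). The set $K$ lies in a half-space of measure $\Phi(h(y))$, so $\tilde h=h+1+\abs{\Phi^{-1}(q)}\ge1$. Restricting the inner integral in Nazarov's inequality to $r\le1/\tilde h$ gives $\int\tilde h^{-1}\dd\sigma\le e^{3/2}$. The divergence theorem gives $\int h\,\dd\sigma=\E[(d-\abs z^2)\one_K]\le\Lambda$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sigma(\partial K)^2\le e^{3/2}\int\tilde h\,\dd\sigma\lesssim\Lambda+\sigma(\partial K).
\end{equation*}
Hence $\sigma(\partial K)\lesssim\sqrt\Lambda$.

\paragraph{Step 2: The smoothing time}
Let $\psi_t=U_t\one_K$. Ledoux's inequality gives $\Var(\psi_t)\ge q(1-q)-O(\sqrt{t\Lambda})$. On the other hand, $\Var(\psi_1)\le e^{-2}q(1-q)$. If $t_0$ is a small constant multiple of $1/\Lambda$, then
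\begin{equation*}
2\int_{t_0}^1\E\abs{\nabla\psi_t}^2\dd t=\Var(\psi_{t_0})-\Var(\psi_1)\ge\frac{q(1-q)}2.
\end{equation*}
Because $\int_{t_0}^1t_0t^{-2}\dd t\le1$, there is $t\in[t_0,1]$ with $\E\abs{\nabla\psi_t}^2\ge q(1-q)t_0/(4t^2)$. Fix this $t$, and put
\begin{equation*}
\psi=\psi_t,\qquad v=-\sqrt t\,\nabla\psi,\qquad \varepsilon^2=\frac{q(1-q)\,t_0}{80\,t}.
\end{equation*}
Differentiating the Gaussian kernel gives $\abs{\nabla\psi}\le(e^{2t}-1)^{-1/2}$, so $\abs v\le1$. Moreover,
\begin{equation}\label{eq:scales}
\E\abs v^2\ge20\varepsilon^2,\qquad t^{-1}\asymp\varepsilon^2\Lambda,\qquad \Lambda^{-1}\lesssim\varepsilon^2\le\tfrac1{320}.
\end{equation}
In particular, $\Pr[\abs v\ge4\varepsilon]\ge4\varepsilon^2$.

Let $k=\lceil4t^{-1}\ln(1/\varepsilon)\rceil$, so that $k\asymp\varepsilon^2\ln(1/\varepsilon)\Lambda$. Let $\hat v$ be the part of $v$ of Hermite degree at most $k$. If $a_j$ is the squared norm of the component of $\one_K$ of degree $j$, then
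\begin{equation*}
\E\abs{v-\hat v}^2=\sum_{j>k+1}tj\,e^{-2tj}a_j\le e^{-tk}\le\varepsilon^4.
\end{equation*}
Thus $\Pr[\abs{v-\hat v}>\varepsilon]\le\varepsilon^2$.

\paragraph{Step 3: Covering the values of $v$}
By (F1), $V=-\ln\psi$ is convex and nonnegative. Let $H(z)=-z^\T\nabla\psi(z)$. Integration by parts gives $\E H=e^{-2t}\Tr M_K\le\Lambda$. Multiplying $\nabla V(z)^\T(y-z)\le V(y)$ by $\psi(z)\in(0,1]$, we obtain
\begin{equation}\label{eq:support}
-\nabla\psi(z)^\T y\le V(y)+H(z)\qquad\text{for all }y,z.
\end{equation}
The set $Y=\{\psi\ge q/2\}$ has measure at least $q/2$, and $V\le\ln(2/q)$ on $Y$. For each $z$, \eqref{eq:support} places $Y$ in a half-space. This forces
\begin{equation*}
H(z)\ge-\ln(2/q)+\Phi^{-1}(q/2)\abs{\nabla\psi(z)}\ge-O(\Lambda).
\end{equation*}
Therefore $\E\max\{H,0\}\lesssim\Lambda$. By Markov's inequality, there is $H_0\asymp\Lambda/\varepsilon^2$ with $\Pr[H>H_0]\le\varepsilon^2$. The set
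\begin{equation*}
A=\{\abs v\ge4\varepsilon,\ \abs{v-\hat v}\le\varepsilon,\ H\le H_0\}
\end{equation*}
then has measure at least $2\varepsilon^2$.

The function $y\mapsto\sup_{z\in A}v(z)^\T y$ is $1$-Lipschitz, so its variance is at most one. By \eqref{eq:support} and \eqref{eq:scales}, it is bounded on $Y$ by $\sqrt t\,(\ln(2/q)+H_0)\lesssim\sqrt\Lambda/\varepsilon^3$. By Chebyshev's inequality, its mean is also $O(\sqrt\Lambda/\varepsilon^3)$. By (F3), we can partition $A$ into $N\le\exp(O(\Lambda/\varepsilon^8))$ measurable cells whose images under $v$ have diameter at most $2\varepsilon$. Discard the cells of measure below $\varepsilon^2/N$. The remaining cells $A_i$ have measures $p_i$ with
\begin{equation}\label{eq:cells}
\sum_ip_i\ge\varepsilon^2,\qquad \ln(1/p_i)\lesssim\Lambda/\varepsilon^8.
\end{equation}

\paragraph{Step 4: A random cube}
Let $n=k+\lceil\Lambda/\varepsilon^{16}\rceil$. Draw $X_1,\dots,X_n$ independently from $\gamma$, and define
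\begin{equation*}
z_\xi=n^{-1/2}\sum_{j=1}^n\xi_jX_j,\qquad \xi\in\{-1,1\}^n.
\end{equation*}
Let $\Pi$ be the orthogonal projection onto the span of the vectors $\hat v(z_\xi)$. The map $\xi\mapsto\hat v(z_\xi)$ is a multilinear polynomial of degree at most $k$ with coefficients in $\R^d$. Hence the rank of $\Pi$ is at most $D=(en/k)^k$. Since $n/k\lesssim\varepsilon^{-18}$,
\begin{equation}\label{eq:rank}
\ln D\lesssim\varepsilon^2\ln^2(1/\varepsilon)\,\Lambda\lesssim\Lambda.
\end{equation}

Let $Z_i$ be the fraction of the points $z_\xi$ that lie in $A_i$. Each $z_\xi$ has law $\gamma$, so $\E Z_i=p_i$. The points $z_\xi$ and $z_{\xi'}$ have correlation $\varrho=\xi^\T\xi'/n$. For independent uniform $\xi$ and $\xi'$, we have $\E e^{r\abs\varrho}\le2e^{r^2/(2n)}$. By (F2), the inequality $2/(1+\abs\varrho)\ge2-2\abs\varrho$, and \eqref{eq:cells},
\begin{equation*}
\E Z_i^2\le p_i^2\,\E\bigl[p_i^{-2\abs\varrho}\bigr]\le2p_i^2\exp\left(\frac{2\ln^2(1/p_i)}n\right)\le p_i^2e^{O(\Lambda)}.
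\end{equation*}
It follows that $\Pr[Z_i>0]\ge(\E Z_i)^2/\E Z_i^2\ge e^{-O(\Lambda)}$.

Suppose that $z_\xi\in A_i$ for some $\xi$. Then every $z\in A_i$ satisfies $\abs{v(z)-\hat v(z_\xi)}\le3\varepsilon$ and $\abs{v(z)}\ge4\varepsilon$, so $\abs{\Pi v(z)}\ge\varepsilon$. Consequently,
\begin{align*}
D\,\norm{\E[vv^\T]}_\op&\ge\E_X\int\abs{\Pi v(z)}^2\dd\gamma(z)\\
&\ge\varepsilon^2\sum_ip_i\Pr[Z_i>0]\ge\varepsilon^4e^{-O(\Lambda)}.
\end{align*}
With \eqref{eq:scales} and \eqref{eq:rank}, this proves the first inequality in \eqref{eq:sandwich}.

\paragraph{Step 5: Return to the moments of $K$}
Let $\beta=(e^{2t}-1)^{-1}\le1/(2t)$. The function $\psi(z)e^{\beta\abs z^2/2}$ is a Laplace transform of a positive measure, so it is log-convex. Thus $0\preceq\nabla^2V\preceq\beta I$.

Let $\pi$ be the probability measure $\psi\gamma/q$, and fix a unit vector $u$. We have
\begin{equation*}
\E[\psi(z+ru)]=\E\bigl[\one_K\exp(re^{-t}u^\T z-r^2e^{-2t}/2)\bigr].
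\end{equation*}
Differentiating the logarithm of both sides once and twice at $r=0$ gives
\begin{align*}
\E_\pi[\partial_uV]&=-e^{-t}u^\T\bar z_K,\\
\E_\pi[\partial_u^2V]-\Var_\pi(\partial_uV)&=e^{-2t}u^\T\Gamma_Ku.
\end{align*}
By (F1) with $W=V+\abs z^2/2$,
\begin{align*}
\Var_\pi(\partial_uV)&\le\E_\pi\bigl[u^\T\nabla^2V(I+\nabla^2V)^{-1}\nabla^2Vu\bigr]\\
&\le\frac\beta{1+\beta}\,\E_\pi[\partial_u^2V].
\end{align*}
Together these give $\Var_\pi(\partial_uV)\le\beta\norm{\Gamma_K}_\op$. Finally,
\begin{align*}
\E(u^\T v)^2=t\,\E[\psi^2(\partial_uV)^2]&\le t\,\E_\pi[(\partial_uV)^2]\\
&\le t\abs{\bar z_K}^2+t\beta\norm{\Gamma_K}_\op.
\end{align*}
As $t\le1$ and $t\beta\le1$, this proves the second inequality in \eqref{eq:sandwich}.\qed

\subsection{Proof of \Cref{cor:signal}}\label{proof:signal}

Write $\norm{S(K)}=x/\sqrt d$. By \eqref{eq:bessel} and \eqref{eq:gamma}, $\abs{\bar z_K}^2+\norm{\Gamma_K}_F\lesssim x/\sqrt d$, and hence $\Tr\Gamma_K\lesssim x$. \Cref{thm:kkl} yields $xe^{O(x)}\gtrsim\sqrt d$, which implies $x\gtrsim\ln d$.

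For the upper bound, define $r(p)>0$ by $\Pr[\abs t>r(p)]=p$, where $t$ is standard normal. With $r=r(p)$, let
\begin{equation*}
\chi(p)=\E[(1-t^2)\one_{\{\abs t\le r\}}]=2r\varphi(r).
\end{equation*}
The usual Gaussian tail bounds give
\begin{equation}\label{eq:chi}
\chi(p)\asymp p\ln(1/p)\qquad\text{for }0<p\le1/2.
\end{equation}
Let $B_a$ be the centered cube in $\R^n$ of measure $a\in[q/2,(1+q)/2]$. Then $B_a=[-r(p),r(p)]^n$, where $(1-p)^n=a$ and thus $p\asymp1/n$. We have $b_{B_a}=0$ and $M_{B_a}=(1-p)^{n-1}\chi(p)I$. Hence, for $n\ge2$,
\begin{equation}\label{eq:cube}
\norm{M_{B_a}}_F\lesssim\ln n/\sqrt n.
\end{equation}
Taking $n=d$ and $a=q$ proves the claim.\qed

\subsection{Two Auxiliary Lemmas}

The first lemma is a Gaussian form of the level-one and level-two inequalities. Estimates of this kind go back to \cite{talagrand}; see also \cite{eldan}.

\begin{lemma}\label{lem:small}
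Suppose that $\gamma(A)\le\varepsilon\le1/e$. Then $-M_A=L+R$, where $L\succeq0$ and
\begin{equation*}
\Tr L\lesssim\varepsilon\ln(1/\varepsilon),\qquad \abs{b_A}+\norm R_F\lesssim\varepsilon\sqrt{\ln(1/\varepsilon)}.
\end{equation*}
In particular, $\norm{S(A)}\lesssim\varepsilon\ln(1/\varepsilon)$.
\end{lemma}
\begin{proof}
Assume that $p=\gamma(A)>0$. The measure $\gamma$ conditioned on $A$ has relative entropy $\ln(1/p)$ with respect to $\gamma$. Let $x_j$ be the eigenvalues of its second moment matrix $I-M_A/p$. Since Gaussian measures maximize entropy for given moments,
\begin{equation*}
\abs{b_A/p}^2\le2\ln(1/p),\qquad \sum_j(x_j-1-\ln x_j)\le2\ln(1/p).
\end{equation*}
The quantity $x-1-\ln x$ is at least $(x-1)^2/4$ for $x\le2$, and at least $(x-1)/4$ for $x>2$. Let $L$ and $R$ be the spectral parts of $-M_A$ with $x_j>2$ and $x_j\le2$, respectively. The bounds follow with $p$ in place of $\varepsilon$, and they are increasing in $p\le1/e$.
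\end{proof}

\begin{lemma}\label{lem:flat}
Let $k:\R\to[0,1]$ be log-concave with $\int k\,\dd\gamma\ge q$, $\abs{\int tk\,\dd\gamma}\le\delta$ and $\abs{\int(t^2-1)k\,\dd\gamma}\le\delta$. If $\delta$ is below a constant depending on $q$, then $\ln k$ is finite and $O(\delta)$-Lipschitz on $[-2,2]$.
\end{lemma}
\begin{proof}
Let $p=\int k\,\dd\gamma$. The measure $\pi=k\gamma/p$ has mean $O(\delta)$ and variance $1+O(\delta)$. Let $T$ be the map in (F5), so that $0\le T'\le1$. The Poincar\'e inequality gives $\Var(T)\le\E[(T')^2]\le\E T'$, and thus $\E[1-T']\lesssim\delta$. Therefore $t-T(t)$ has oscillation $O(\delta)$ on $[-7,7]$. By the $L^1$ Poincar\'e inequality and the bound on the mean, its $L^1(\gamma)$ norm is also $O(\delta)$. Hence $\abs{T(t)-t}\lesssim\delta$ on $[-7,7]$.

It follows that $\pi(A)=(1+O(\delta))\gamma(A)$ for every unit interval $A\subset[-6,6]$. In particular, $k$ is positive and continuous on $(-5,5)$. Each of the intervals $(-5,-4)$, $(-3,-2)$, $(2,3)$ and $(4,5)$ then contains a point at which $\ln(k/p)=O(\delta)$. By concavity, all slopes of $\ln k$ on $[-2,2]$ lie between the secant slope of the left pair of points and that of the right pair. Both are $O(\delta)$.
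\end{proof}

We also record a consequence of \Cref{cor:signal}. If $f$ is quasi-convex and
\begin{equation}\label{eq:close}
\norm{S_f-S_g}\le\tfrac12\norm{S_f},
\end{equation}
then $\inner{S_f}{S_g}\ge\frac12\norm{S_f}^2$ and $\norm{S_g}\le\frac32\norm{S_f}$. Thus \eqref{eq:align} holds with $\kappa$ depending only on $q$.

\subsection{Proof of \Cref{thm:kendall}(a)}\label{proof:kendall-a}

Let $\ell=\ln d$ and $\varepsilon=\eta\sqrt{\ell/d}$, where $\eta\in(0,1)$ is fixed at the end. Suppose that $1-\tau\le\varepsilon^2$. The implied constants below do not depend on $\eta$. We first assume that $d$ is sufficiently large in terms of $q$ and $\eta$. In particular, $\ln(1/\varepsilon)\le\ell$.

\paragraph{Step 1: Consequences of the Kendall bound}
Let $F(z)=\gamma(\{f\le f(z)\})$. For $p\in(0,1)$, the set $K_p=\{F\le p\}$ is convex and has measure $p$. Up to a null set, $K_q=K_f$. Let
\begin{equation*}
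\omega=\Pr[z\in K_g,\ z'\notin K_g,\ f(z')<f(z)].
\end{equation*}
Such pairs are discordant, and so are their transposes. Hence $\omega\le(1-\tau)/4\le\varepsilon^2$. The event includes all pairs in $(K_g\setminus K_f)\times(K_f\setminus K_g)$. Moreover, $\E[F\one_{K_g}]=q^2/2+\omega$ and $\E[F\one_{K_f}]=q^2/2$. Thus $\omega$ is the expectation of the nonnegative function $(F-q)(\one_{K_g}-\one_{K_f})$. We conclude that
\begin{equation}\label{eq:swap}
\begin{gathered}
\gamma(K_g\setminus K_f)=\gamma(K_f\setminus K_g)\le\varepsilon,\\
\E[(F-q)\one_{K_g\setminus K_f}]\le\varepsilon^2.
\end{gathered}
\end{equation}
By \Cref{lem:small}, $\norm{S_f-S_g}\lesssim\varepsilon\ell$. If \eqref{eq:close} holds, we are done. We may therefore assume that
\begin{equation}\label{eq:smallcase}
\norm{S_f}+\norm{S_g}\lesssim\varepsilon\ell.
\end{equation}
Write $S_f=(b,-M)$ and $S_g=(b',-M')$.

\paragraph{Step 2: A one-sided bound}
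We claim that
\begin{equation}\label{eq:onesided}
M'\succeq-O(\varepsilon)I.
\end{equation}
Fix a unit vector $u$. Let $t=u^\T z$ and $T=2\sqrt\ell$. Let $k_p(t)$ be the conditional probability of $K_p$ given $t$, which is log-concave by (F1). Put $\bar k_p(t)=(k_p(t)+k_p(-t))/2$.

We split $-u^\T M'u=\E[(t^2-1)\one_{K_g}]$ according to $\abs t$. On $\abs t\le2$, replacing $K_g$ with $K_f$ costs $O(\varepsilon)$ by \eqref{eq:swap}. The range $\abs t>T$ contributes at most $\varepsilon$. On the remaining range, a point with $F>q+\varepsilon t^2$ satisfies $t^2-1\le(F-q)/\varepsilon$. Such points contribute at most $\varepsilon$ by \eqref{eq:swap}. Thus
\begin{multline}\label{eq:split}
-u^\T M'u\le O(\varepsilon)+\int_{\abs t\le2}(t^2-1)\bar k_q(t)\,\dd\gamma\\
+\int_{2<\abs t\le T}(t^2-1)\bar k_{q+\varepsilon t^2}(t)\,\dd\gamma.
\end{multline}

Let $q\le p\le q+\varepsilon T^2$. By \eqref{eq:smallcase} and \Cref{lem:small} applied to $K_p\setminus K_q$, we have $\norm{S(K_p)}\lesssim\varepsilon\ell^2$. By \Cref{lem:flat}, for $0<r\le2$, the secant of $\ln k_p$ through $\pm r$ has slope $\beta=O(\varepsilon\ell^2)$. Outside $[-r,r]$, $\ln k_p$ lies below this secant. Hence, for $r\le t\le T$,
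\begin{equation}\label{eq:monotone}
\bar k_p(t)\le\sqrt{k_p(r)k_p(-r)}\,\cosh(\beta t)\le\bar k_p(r)+\varepsilon,
\end{equation}
where we used $\beta^2T^2=O(\varepsilon^2\ell^5)=o(\varepsilon)$.

With $p=q$, this gives $\bar k_q(t)\ge\bar k_q(1)-\varepsilon$ on $(0,1]$ and $\bar k_q(t)\le\bar k_q(1)+\varepsilon$ on $[1,2]$. For $2<t\le T$, take $p=q+\varepsilon t^2$ and average \eqref{eq:monotone} over $r\in[1,2]$. Since $k_p\ge k_q$ and $\int(k_p-k_q)\,\dd\gamma=\varepsilon t^2$,
\begin{equation*}
\bar k_p(t)\le\int_1^2\bar k_q(r)\,\dd r+O(\varepsilon t^2)\le\bar k_q(1)+O(\varepsilon t^2).
\end{equation*}
Substituting these three bounds into \eqref{eq:split} gives
\begin{equation*}
-u^\T M'u\le O(\varepsilon)+\bar k_q(1)\int_{\abs t\le T}(t^2-1)\,\dd\gamma.
\end{equation*}
The last integral is negative, which proves \eqref{eq:onesided}.

\paragraph{Step 3: The inner product}
Let $\tilde M=M+bb^\T/q=q\Gamma_{K_f}\succeq0$. Apply \Cref{lem:small} to $K_f\setminus K_g$ and $K_g\setminus K_f$, and note that $\abs b^2\lesssim\varepsilon^2\ell^2\le\varepsilon$. We obtain
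\begin{equation*}
M'\succeq\tilde M-L+R,
\end{equation*}
where $L\succeq0$, $\Tr L\lesssim\varepsilon\ell$ and $\norm R_F^2\lesssim\varepsilon^2\ell$. We also obtain $\abs{b-b'}^2\lesssim\varepsilon^2\ell$.

Work in an eigenbasis of $\tilde M$. Let $x_j\ge0$ be its eigenvalues, and put $\hat x_j=\min\{x_j,\varepsilon\}$. If $L_{jj}\le x_j/2$, then
\begin{equation*}
x_jM'_{jj}\ge x_j^2/2-x_j\abs{R_{jj}}\ge\hat x_j^2/4-R_{jj}^2.
\end{equation*}
If $L_{jj}>x_j/2$, then \eqref{eq:onesided} gives $x_jM'_{jj}\ge-O(\varepsilon L_{jj})$, and we have $\hat x_j^2\le2\varepsilon L_{jj}$. Summing over $j$ yields
\begin{equation}\label{eq:trace}
\Tr(\tilde MM')\ge\frac14\sum_j\hat x_j^2-O(\varepsilon^2\ell).
\end{equation}

By \eqref{eq:smallcase}, $\abs{\bar z_{K_f}}^2+\norm{\Gamma_{K_f}}_\op\le d^{-1/3}$. \Cref{thm:kkl} therefore gives $\sum_jx_j\gtrsim\ell$. We have $\hat x_j\ge x_j-x_j^2/\varepsilon$ and $\sum_jx_j^2/\varepsilon\lesssim\varepsilon\ell^2=o(1)$. Hence $\sum_j\hat x_j\gtrsim\ell$, and the Cauchy--Schwarz inequality gives $\sum_j\hat x_j^2\gtrsim\ell^2/d$.

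Replacing $\tilde M$ with $M$ in \eqref{eq:trace} costs $O(\varepsilon^3\ell^3)=o(\varepsilon^2\ell)$. Furthermore, $b^\T b'\ge-\abs{b-b'}^2/4\ge-O(\varepsilon^2\ell)$. Thus, for some $c>0$ depending only on $q$,
\begin{equation*}
\inner{S_f}{S_g}=b^\T b'+\tfrac12\Tr(MM')\ge\bigl(c-O(\eta^2)\bigr)\frac{\ell^2}d.
\end{equation*}
Fix $\eta$ so small that the right-hand side is at least $c\ell^2/(2d)$. By \eqref{eq:smallcase}, $(\norm{S_f}^2+\norm{S_g}^2)/\ell\lesssim\ell^2/d$. This proves \eqref{eq:align} for all large $d$, with any $c_3\le\eta^2$.

For the finitely many remaining values of $d$, decrease $c_3$ until \eqref{eq:swap}, \Cref{lem:small} and \Cref{cor:signal} imply \eqref{eq:close}.\qed

\subsection{Proof of \Cref{thm:kendall}(b)}\label{proof:kendall-b}

Write $z=(t,y)\in\R\times\R^{d-1}$. We use $r(\cdot)$, $\chi$ and the cubes $B_a\subset\R^{d-1}$ from \Cref{proof:signal}. Let $\varepsilon=c\sqrt{\ln d/d}$ for a large constant $c$, and let $d$ be large. With $p_1=\Pr[\abs t\le1]>2/3$, put
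\begin{equation*}
a_-=q-3(1-p_1)\varepsilon,\qquad a=\frac q{1-\varepsilon},\qquad a_+=q+3p_1\varepsilon.
\end{equation*}
Then $a_-<a<a_+$. Define
\begin{align*}
K_-&=\{\abs t\le r(2\varepsilon)\}\times B_{a_-},\\
K&=\{\abs t\le r(\varepsilon)\}\times B_a,\\
K_+&=\{\abs t\le r(\varepsilon^2)\}\times B_{a_+},\\
K'&=(\{\abs t\le1\}\times B_{a_-})\cup(\{\abs t>1\}\times B_{a_+}).
\end{align*}
We have $\gamma(K)=\gamma(K')=q$, $K_-\subset K'$, $\gamma(K'\setminus K_+)\le\varepsilon^2$ and $\gamma(K_+\setminus K_-)\le5\varepsilon$.

The box $K_-$ lies in the interior of $K$, and $K$ lies in the interior of $K_+$. Let $N_-$, $N$ and $N_+$ be the norms with these unit balls, and let
\begin{equation*}
f=\max\{N_-,\ h_1+\beta_1(N-1),\ h_2+\beta_2(N_+-1)\}.
\end{equation*}
Here $h_1=\max_KN_-$, and $\beta_1$ is so large that the second term is nonpositive on $K_-$. Next, $h_2$ is the maximum of the first two terms on $K_+$, and $\beta_2$ is so large that the third term is nonpositive on $K$. The function $f$ is convex with a unique minimizer, so its level sets are null. Its sublevel sets at the levels $1$, $h_1$ and $h_2$ are $K_-$, $K$ and $K_+$. In particular, $K_f=K$.

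Let $g=F-\one_{K'}$, where $F(z)=\gamma(\{f\le f(z)\})$. Then $g$ satisfies \Cref{asm}, and $K_g=K'$ up to a null set. Up to transposition, a discordant pair has $z\in K'$, $z'\notin K'$ and $f(z')<f(z)$. As $z'\notin K_-$, either $z\in K'\setminus K_+$ or both points lie in $K_+\setminus K_-$. Hence $1-\tau\le4(\varepsilon^2+25\varepsilon^2)$.

By symmetry, $b_K=b_{K'}=0$, and $M_K$ and $M_{K'}$ are diagonal. Their entries for the coordinate $t$ are $a\chi(\varepsilon)$ and $-6\varphi(1)\varepsilon$, respectively. By \eqref{eq:cube}, their blocks for $y$ have Frobenius norm $O(\ln d/\sqrt d)$. By \eqref{eq:chi},
\begin{equation*}
\inner{S_f}{S_g}\le-c'\varepsilon^2\ln(1/\varepsilon)+O(\ln^2d/d),
\end{equation*}
where $c'>0$ and the implied constant do not depend on $c$. The right-hand side is negative if $c$ is large enough and $d\ge d_0$.\qed

\subsection{Proof of \Cref{thm:pearson}}\label{proof:pearson}

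(a) By \eqref{eq:rho}, the sets $K_g\setminus K_f$ and $K_f\setminus K_g$ have measure at most $c_5/\sqrt d$. \Cref{lem:small} gives
\begin{equation*}
\norm{S_f-S_g}\lesssim\frac{c_5}{\sqrt d}\ln\frac{\sqrt d}{c_5}.
\end{equation*}
For small $c_5$, this and \Cref{cor:signal} imply \eqref{eq:close}, and hence \eqref{eq:align}.

(b) Let $\varepsilon=c/\sqrt d$, and define $K$ as in \Cref{proof:kendall-b} with this $\varepsilon$. Let $f$ be the norm with unit ball $K$. Put $a'=(q-\varepsilon)/(1-\varepsilon)$ and
\begin{equation*}
K'=(\{\abs t\le r(\varepsilon)\}\times B_{a'})\cup(\{\abs t>r(\varepsilon)\}\times\R^{d-1}).
\end{equation*}
Then $\gamma(K')=q$ and $\gamma(K'\setminus K)=\varepsilon$. For $g=F-\one_{K'}$, we have $K_g=K'$ up to a null set, and $1-\rho=\varepsilon/(q(1-q))$. The entries of $M_K$ and $M_{K'}$ for the coordinate $t$ are now $a\chi(\varepsilon)$ and $-(1-a')\chi(\varepsilon)$. As before,
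\begin{equation*}
\inner{S_f}{S_g}\le-c'\varepsilon^2\ln^2(1/\varepsilon)+O(\ln^2d/d).
\end{equation*}
This is negative if $c$ is large enough and $d\ge d_0$.\qed

\begin{thebibliography}{99}

\bibitem{akimoto} Y.~Akimoto. Monotone improvement of information-geometric optimization algorithms with a surrogate function. In \emph{GECCO}, 2022.

\bibitem{igoml} Y.~Akimoto and Y.~Ollivier. Objective improvement in information-geometric optimization. In \emph{FOGA}, 2013.

\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{dnos} A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. Preprint, 2024.

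\bibitem{dns} A.~De, S.~Nadimpalli, and R.~A. Servedio. Convex influences. In \emph{ITCS}, 2022.

\bibitem{ds} A.~De and R.~A. Servedio. Weak learning convex sets under normal distributions. In \emph{COLT}, 2021.

\bibitem{eldan} R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.} 201, 2015.

\bibitem{gissler} A.~Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

\bibitem{lqcmaes} N.~Hansen. A global surrogate assisted CMA-ES. In \emph{GECCO}, 2019.

\bibitem{rankmu} N.~Hansen, S.~D. M\"uller, and P.~Koumoutsakos. Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES). \emph{Evol. Comput.} 11, 2003.

\bibitem{kkl} J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.

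\bibitem{kimura} R.~Kimura and Y.~Akimoto. Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.

\bibitem{ledoux} M.~Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.} 118, 1994.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 2003.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{igo} Y.~Ollivier, L.~Arnold, A.~Auger, and N.~Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{pv} G.~Paouris and P.~Valettas. Dichotomies, structure, and concentration in normed spaces. \emph{Adv. Math.} 332, 2018.

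\bibitem{talagrand} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16, 1996.

\end{thebibliography}

\end{document}
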